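# Random Polynomial Games: Logarithmic Supports and a Limit Law for the Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a polynomial game of degree $d$, an equilibrium may need a number of pure strategies proportional to $d$. Experiments with the multiple oracle algorithm nevertheless report small supports when the coefficients are random. We ask how the equilibria of such random games behave as the degree grows. The strategy sets are $[0,1]$ and the coefficients of each utility function are independent standard normal variables. For a fixed number of players, we prove that with high probability every best response set has $O(\log d)$ points, simultaneously for all mixed strategies of the opponents. The same bound follows for the supports of all equilibria, and it is attained in two-player zero-sum games. For these games we also find the limit law of the value $v_d$. Although the payoffs reach order $d$, the quantity $\operatorname{sgn}(v_d)\log(1+|v_d|)/\sqrt{\log d}$ converges in distribution to a nondegenerate normal variable.

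## 1 Introduction

A game on $[0,1]^n$ is called polynomial if all its utility functions are polynomials. If their degree in each variable is at most $d$, the game has an equilibrium in which each player uses $O(d)$ pure strategies [18]. Kroupa and Votroubek [15, Section 5.2] tested their multiple oracle algorithm on polynomial games with normally distributed coefficients. They observed that the equilibria have small supports and that the degree has little effect on the runtime. This suggests a question: *what do the equilibria of a random polynomial game look like when the degree is large?* Three obstacles stand in the way.

- A player's expected utility is a random polynomial in her own strategy. At an equilibrium it need not be Gaussian, since the opponents' strategies depend on the coefficients.
- A general-sum game can have many equilibria, and an algorithm may approach any of them.
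- The payoffs are strongly correlated and have no common scale. For two players, their standard deviation is $1$ at $(0,0)$ and $d+1$ at $(1,1)$.

The closest results we know concern matrix games with independent entries. Cover [6] computed the probability that the value is positive. For square Gaussian matrices, Jonasson [13] showed that an optimal strategy uses about half of the rows. Cosson and Massoulié [5] determined the order of the value, and Zhou [19] obtained Gaussian limit laws for the value and the support size.

On the polynomial side, Kac [14] proved that a polynomial with independent standard normal coefficients has about $\frac2\pi\log d$ real roots on average. Concentration estimates appear in [1,4]. Root counts describe the internal equilibria of random evolutionary games [8], but there the polynomials are not selected by an opponent.

We answer the question by three theorems. Theorem 1 bounds all best response sets of a random $n$-player game by $O(n^2\log d)$. Theorem 2 gives the limit law of the zero-sum value, whose magnitude is $\exp(\Theta(\sqrt{\log d}))$ in probability. Theorem 3 shows that both players of the zero-sum game need $\Omega(\log d)$ strategies, even in a very coarse approximate equilibrium.

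The key to Theorem 1 is that Kac's order of magnitude survives an adversarial change of the coefficients of Euclidean length $O(\sqrt{\log d})$. Combining the stability of a zero count with Gaussian concentration is an idea of Nazarov and Sodin [16]; see also [1]. Polyanskiy and Wu [17] counted zeros of analytic functions to obtain logarithmic supports for maximum likelihood estimators. For Theorem 2 we reduce the value to a conic feasibility problem of the kind studied in [2], and then use the central limit theorem of [9].

## 2 Basic Notions

Let $n,d\ge2$. In the *random polynomial game*, player $i\in\{1,\dots,n\}$ has the strategy set $[0,1]$ and the utility function
$$u_i(x_1,\dots,x_n)=\sum_{\alpha\in\{0,\dots,d\}^n}a_{i,\alpha}\,x_1^{\alpha_1}\cdots x_n^{\alpha_n}.$$
For each $i$, the coefficients $a_{i,\alpha}$ are independent and standard normal. The dependence between different players' coefficients is arbitrary.

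Mixed strategies are Borel probability measures on $[0,1]$, and $U_i$ denotes expected utility. The *best response set* is $\beta_i(\mathbf p_{-i})=\operatorname{argmax}_xU_i(x,\mathbf p_{-i})$. A profile is an *$\epsilon$-equilibrium* if no player can gain more than $\epsilon$ by deviating. In an equilibrium, $\operatorname{spt}p_i\subseteq\beta_i(\mathbf p_{-i})$.

We identify polynomials of degree at most $d$ with their coefficient vectors in $\mathbb R^{d+1}$, equipped with the Euclidean norm $|\cdot|$. Put $m(x)=(1,x,\dots,x^d)$ and $m(p)=\int m\,\mathrm dp$, so that $f(x)=\langle f,m(x)\rangle$. A vector or matrix is called *Gaussian* if its entries are independent and standard normal, and $g$ always denotes a Gaussian vector.

The *random zero-sum game* is the case $n=2$, $u_2=-u_1$. Here $U_1(p,q)=\langle m(p),Am(q)\rangle$ for a Gaussian matrix $A$, and the value is $v_d=\max_p\min_qU_1(p,q)$. Exchanging the players replaces $A$ by $-A^\top$, so $v_d$ is symmetric in distribution.

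The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such factors. "With high probability" refers to $d\to\infty$.

We use *Gaussian concentration*: an $L$-Lipschitz function of $g$ has variance at most $L^2$, and it exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$. The *width* of a set $S$ is $w(S)=\mathbb E\sup_{y\in S}\langle g,y\rangle$. If $S$ consists of unit vectors with nonnegative entries, then $|\bigotimes y_k-\bigotimes y'_k|^2\le\sum|y_k-y'_k|^2$ for $y_k,y'_k\in S$. The Sudakov–Fernique inequality therefore gives
$$w(\{y_1\otimes\dots\otimes y_r\mid y_k\in S\})\le r\,w(S).\tag{1}$$

The next statement is a form of Gordon's escape theorem [11].

**Proposition 1.** *Let $A$ be a Gaussian matrix, $S$ a nonempty set of unit vectors in its domain, and $Z$ a nonempty subset of its codomain. If $\Delta=\mathbb E\operatorname{dist}(g,Z)-w(S)>0$, then $\mathbb P(AS\cap Z\ne\emptyset)\le e^{-\Delta^2/2}$.*

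*Proof.* Gordon's inequality [10] concerns finite centered Gaussian arrays $X,Y$. Suppose their covariances agree within each row, and those of $X$ are at least those of $Y$ across rows. Then $\min_a\max_b(X_{ab}-\lambda_{ab})$ stochastically dominates $\min_a\max_b(Y_{ab}-\lambda_{ab})$ for all constants $\lambda_{ab}$.

Index the rows by $(y,f)\in S\times Z$ and the columns by unit vectors $x$. Take $X=\langle x,Ay\rangle+\gamma$, $Y=\langle g,x\rangle+\langle g',y\rangle$ and $\lambda=\langle x,f\rangle$, with $A,\gamma,g,g'$ independent and Gaussian. The covariances differ by $(1-\langle x,x'\rangle)(1-\langle y,y'\rangle)$, so the hypotheses hold. Approximation by finite index sets yields $\mathbb E\inf_{y\in S}\operatorname{dist}(Ay,Z)\ge\Delta$. The infimum is $1$-Lipschitz in $A$, and concentration finishes the proof. ∎

Let $K\subseteq\mathbb R^{d+1}$ be a closed convex cone with polar $K^\circ$ and metric projection $\Pi_K$. The vector $g-\Pi_Kg$ lies in $K^\circ$ and is orthogonal to $\Pi_Kg$, and
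$$|\Pi_Kg|^2=\operatorname{dist}(g,K^\circ)^2=\max_{z\in K}\bigl(2\langle g,z\rangle-|z|^2\bigr).\tag{2}$$
The *intrinsic volumes* of $K$ form the law of an integer variable $V_K$ such that $|\Pi_Kg|^2$ is a chi-squared mixture with $V_K$ degrees of freedom (see [9]). Hence
$$\delta(K):=\mathbb EV_K=\mathbb E|\Pi_Kg|^2,\qquad \tau^2(K):=\operatorname{Var}V_K=\operatorname{Var}|\Pi_Kg|^2-2\delta(K).$$

**Proposition 2 ([3,9,12]).**

1. *Let $K,K'$ be closed convex cones that are not subspaces, $A$ a square Gaussian matrix, and $V_K,V_{K'}$ independent. Then*
$$\mathbb P(V_K>V_{K'})\le\mathbb P\bigl(Ay\in (K')^\circ\text{ for some }y\in K\setminus\{0\}\bigr)\le\mathbb P(V_K\ge V_{K'}).$$
2. *Along any sequence of cones with $\delta\to\infty$ and $\liminf\tau^2/\delta>0$, the variable $(V_K-\delta)/\tau$ is asymptotically standard normal.*

With a uniformly random orthogonal matrix in place of $A$, Item 1 is the kinematic formula combined with the interlacing inequalities [3, Section 5]. Apply that statement to $AK$ and average over $A$. The expected intrinsic volumes of $AK$ are those of $K$ by [12, Theorem 3.5] and the Crofton formula, which gives Item 1. Item 2 is [9, Theorem 1.1].

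## 3 Moments of Mixed Strategies

We write pure strategies as $x=\tanh s$ with $s\in[0,\infty]$. This logarithmic scale is customary for random polynomials [7]. Put
$$T=\tfrac12\log d,\qquad \ell=\lfloor T\rfloor,\qquad \varphi(s)=\frac{m(\tanh s)}{|m(\tanh s)|},\qquad G(s)=\langle g,\varphi(s)\rangle.$$
The *cells* are $J_j=[j,j+1)$ for $0\le j<\ell$, and $J_\ell=[\ell,\infty]$.

We have $\sum_{k=0}^dr^k\asymp\min(d,1/(1-r))$ for $r\in[0,1]$, and $1-\tanh s\tanh t\asymp e^{-2\min(s,t)}$. Therefore
$$|m(\tanh s)|\asymp e^{\min(s,T)},\qquad\langle\varphi(s),\varphi(t)\rangle\asymp e^{-|i-j|}\quad(s\in J_i,\ t\in J_j).\tag{3}$$
Similarly $|m'(\tanh s)|\le Ce^{3\min(s,T)}$, so $|\varphi'(s)|\le Ce^{2\min(s,T)-2s}$. It follows that the variables
$$\xi_j=\sup_{J_j}|G|\le|G(j)|+\int_{J_j}|G'(s)|\,\mathrm ds$$
satisfy $\mathbb E\xi_j^8\le C$.

For integers $0\le a<b\le\ell+1$, let $K_{a,b}$ be the closed convex cone of vectors $z=\int\varphi\,\mathrm d\nu$, where $\nu$ is a finite positive measure on the closure of $J_a\cup\dots\cup J_{b-1}$. Write $K_a=K_{a,\ell+1}$, and let $S_a$ be the set of unit vectors in $K_a$. Thus $S_a$ consists of the vectors $m(p)/|m(p)|$ with $\operatorname{spt}p\subseteq[\tanh a,1]$, and $K_a^\circ$ consists of the polynomials that are nonpositive on this interval. With $\nu_j=\nu(J_j)$, we obtain
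$$|z|^2\asymp\sum_j\nu_j^2,\qquad\langle g,z\rangle\le\sum_j\xi_j\nu_j\le C|z|\Bigl(\sum_{j:\,\nu_j>0}\xi_j^2\Bigr)^{1/2}.\tag{4}$$

**Lemma 1.** *Let $S^{(k)}=\{m(p)/|m(p)|\mid|\operatorname{spt}p|\le k\}$. Then*
$$w(S_0)\le C\sqrt{\log d},\qquad w(S^{(k)})\le C(k\log d)^{1/4},\qquad\delta(K_{a,b})\asymp\tau^2(K_{a,b})\asymp b-a.$$

*Proof.* The bounds on the widths and the upper bound on $\delta$ follow from (4). For $S^{(k)}$ we also use that a sum of $k$ of the numbers $\xi_j^2$ is at most $(k\sum_j\xi_j^4)^{1/2}$. For the lower bound on $\delta$, insert $z=\lambda\sum_{j=a}^{b-1}G(j)^+\varphi(j)$ into (2). This gives at least $(2\lambda-C\lambda^2)\sum_j(G(j)^+)^2$, and we choose a small constant $\lambda>0$.

Now let $z=z(g)=\int\varphi\,\mathrm d\nu$ be the projection of $g$ onto $K_{a,b}$, with $\nu$ chosen measurably. Since $g-z$ lies in the polar cone and is orthogonal to $z$, we have $G(s)=\langle z,\varphi(s)\rangle$ for $\nu$-almost every $s$. By (3),
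$$\nu_j\le C\xi_j\qquad\text{for all }j.\tag{5}$$

Let $g_t=tg+\sqrt{1-t^2}\,g'$ with an independent copy $g'$, and put $\rho(t)=\mathbb E\langle z(g),z(g_t)\rangle$. As in [9, Section 4], we use the identity $\operatorname{Var}F(g)=\int_0^1\mathbb E\langle\nabla F(g),\nabla F(g_t)\rangle\,\mathrm dt$. The gradient of $|z(g)|^2$ is $2z(g)$, so
$$\tau^2=4\int_0^1(\rho(t)-t\delta)\,\mathrm dt.\tag{6}$$
Clearly $\rho(t)\le\delta$. Polarity gives $\rho(t)\ge\mathbb E\langle z(g),g_t\rangle=t\delta$, and the Hermite expansion of $z$ gives $\rho(t)\ge\rho(0)=|\mathbb Ez|^2$. Hence $2|\mathbb Ez|^4/\delta\le\tau^2\le2\delta$.

Finally, (4), (5) and Hölder's inequality yield
$$\delta=\mathbb E\langle g,z\rangle\le C\sum_j\mathbb E\bigl[\xi_j^{3/2}\nu_j^{1/2}\bigr]\le C\sum_j(\mathbb E\nu_j)^{1/2}\le C(b-a)^{3/4}|\mathbb Ez|^{1/2}.$$
Thus $|\mathbb Ez|^2\ge c(b-a)$, which proves the lower bound on $\tau^2$. ∎

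**Lemma 2.** *For $1\le a\le\ell$ we have $\delta(K_0)=\delta(K_{0,a})+\delta(K_a)+O(1)$. Moreover, there are absolute constants $\kappa,\theta>0$ such that*
$$\frac{\delta(K_{a,b})}{b-a}\to\kappa,\qquad\frac{\tau^2(K_{a,b})}{b-a}\to\theta$$
*along any sequence of triples $(a,b,d)$ with $b-a\to\infty$.*

*Proof.* Take integers $a=a_0<\dots<a_r=b$. Let $z$ be the projection of $g$ onto $K_{a,b}$. Let $z_\alpha,\delta_\alpha,\tau_\alpha^2,\rho_\alpha$ refer to the block $K_{a_{\alpha-1},a_\alpha}$. Put $\tilde z=\sum_\alpha z_\alpha$ and $Y_t=\sum_{\alpha\ne\beta}\langle z_\alpha(g),z_\beta(g_t)\rangle\ge0$. By (3) and (5),
$$\mathbb EY_t\le C\sum_{\alpha=1}^{r-1}\ \sum_{i\le a_\alpha\le j}e^{i-j}\le Cr.$$
Every element of $K_{a,b}$ is a sum of elements of the blocks, and these have nonnegative inner products. So (2) gives $|z|^2\le\sum|z_\alpha|^2$. On the other hand, $\langle g-z,\tilde z\rangle\le0$ implies
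$$\sum|z_\alpha|^2-Y_1=2\langle g,\tilde z\rangle-|\tilde z|^2\le|z|^2-|z-\tilde z|^2.$$
Both $\sum|z_\alpha|^2-|z|^2$ and $|z-\tilde z|^2$ therefore lie in $[0,Y_1]$. By the Cauchy–Schwarz inequality and Lemma 1, $\rho(t)=\sum\rho_\alpha(t)+O(\sqrt{r(b-a)})$. Using (6), we get
$$\delta(K_{a,b})=\sum\delta_\alpha+O(r),\qquad\tau^2(K_{a,b})=\sum\tau_\alpha^2+O\bigl(\sqrt{r(b-a)}\bigr).\tag{7}$$
The case $r=2$ gives the first claim.

Next fix an integer $B\ge1$ and consider a block $K_{a',a'+B}$ with $T-a'\to\infty$. For $x=\tanh s$ and $y=\tanh t$,
$$\langle\varphi(s),\varphi(t)\rangle=\operatorname{sech}(s-t)\,\frac{1-(xy)^{d+1}}{\sqrt{(1-x^{2d+2})(1-y^{2d+2})}},\qquad x^d\le\exp(-e^{2(T-s)}).$$
On the block, this kernel converges uniformly to $\operatorname{sech}(s-t)$. The bound $|\varphi'|\le C$ gives tightness, so $G(a'+\cdot)$ converges in distribution in $C[0,B]$.

By (2), the squared length of the projection onto the block is
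$$\max_{\nu\ge0}\Bigl(2\int G\,\mathrm d\nu-\iint\langle\varphi(s),\varphi(t)\rangle\,\mathrm d\nu(s)\,\mathrm d\nu(t)\Bigr).$$
The kernel is at least $ce^{-B}$, which bounds the optimal mass by $Ce^B\sup|G|$. The maximum is thus continuous in the path and the kernel. Its fourth moment is bounded in terms of $B$ by (4). Consequently, $\delta$ and $\tau^2$ of the block converge to limits $\delta^{(B)}$ and $\theta^{(B)}$ that depend only on $B$.

Now let $b-a\to\infty$, and cut $K_{a,b}$ into blocks of $B$ cells and at most one shorter block. All but $o(b-a)$ of the blocks satisfy $T-a'\ge\sqrt{b-a}$. By (7) and Lemma 1,
$$\frac{\delta(K_{a,b})}{b-a}=\frac{\delta^{(B)}}B+O(B^{-1})+o(1),\qquad\frac{\tau^2(K_{a,b})}{b-a}=\frac{\theta^{(B)}}B+O(B^{-1/2})+o(1).$$
Since $B$ is arbitrary, both ratios converge, and the limits do not depend on the sequence. They are positive by Lemma 1. ∎

## 4 Main Results

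We begin by counting the solutions of $f(x)=v$ that can be created by an arbitrary perturbation of a Gaussian polynomial.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. If $\log d\le R^2\le d/C_0$, then with probability at least $1/2$, no $f\in\mathbb R^{d+1}$ with $|f-g|\le R$ takes any value at more than $C_0R^2$ points of $[0,1]$.*

*Proof. Step 1: localization.* For integers $j\ge0$, put $x_j=\tanh j$ and
$$\psi_j(\zeta)=\frac{\zeta+x_j}{1+x_j\zeta},\qquad(\Gamma_jf)(\zeta)=(1-\zeta^2)\,\frac{\sqrt{1-x_j^2}}{1+x_j\zeta}\,f(\psi_j(\zeta)).$$
Then $\psi_j(\tanh s)=\tanh(s+j)$, and $\Gamma_jf$ is holomorphic near the closed unit disc. Let $\|F\|_r^2$ be the mean of $|F|^2$ over $|\zeta|=r$. For holomorphic $F$ it is nondecreasing in $r$.

By a change of variables, $\|\Gamma_jh\|_1^2$ is the mean of $|h(z)|^2\,|1-\psi_j^{-1}(z)^2|^2$ over $|z|=1$. Every such $z\ne\pm1$ has the form $\tanh(s\pm i\pi/4)$, and there the weight equals $4\operatorname{sech}^2(2(s-j))$. The sum of these weights over $j$ is at most $8$, so
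$$\sum_j\|\Gamma_jh\|_1^2\le8|h|^2\qquad\text{for all }h\in\mathbb R^{d+1}.\tag{8}$$

*Step 2: the unperturbed polynomial.* Let $\Lambda$ be a large absolute constant, and let $H_*$ be the power of two in $[\Lambda R^2,2\Lambda R^2)$. We take $C_0\ge4\Lambda$, so that $2H_*\le d$. The constants $c,C$ in this proof do not depend on $\Lambda$.

Let $j_*$ be the largest integer with $H_*e^{2j_*}\le d$. For $0\le j\le j_*$ and a power of two $H\in[4,H_*]$, put $X_{j,H}=\|\Gamma_jg\|_{1-1/H}$. On the circle $|\zeta|=1-1/H$,
$$\mathbb E|\Gamma_jg(\zeta)|^2=|1-\zeta^2|^2\,\frac{1-|\psi_j(\zeta)|^{2d+2}}{1-|\zeta|^2},\qquad1-|\psi_j(\zeta)|^2\ge\frac{e^{-2j}}{4H}\ge\frac1{4d}.$$
The mean of $|1-\zeta^2|^2$ lies in $[1,2]$, so $H/10\le\mathbb EX_{j,H}^2\le2H$.

Call $H$ *bad for $j$* if $X_{j,H}\notin[\sqrt H/4,\,2\sqrt H]$. Since $X_{j,H}$ is $2$-Lipschitz in $g$, this has probability at most $Ce^{-cH}$. Hence
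$$L_j=X_{j,4}^2+\sum_{H\text{ bad for }j}H$$
satisfies $\mathbb EL_j\le C$. As $j_*+1\le2R^2$, with probability at least $0.9$ we have
$$\sum_{j\le j_*}L_j\le CR^2.\tag{9}$$

*Step 3: solutions away from $1$.* Assume (9). Let $f=g+h$ with $|h|\le R$, and let $v\in\mathbb R$. For $j\le j_*$, put $E_j=\|\Gamma_jh\|_1^2$ and $F=\Gamma_j(f-v)$. Let $k_j$ be the number of zeros of $F$ in $[-\frac12,\frac12]$. We claim that
$$k_j\le C(1+L_j+E_j).\tag{10}$$

We may assume that there is such a zero $\zeta_0$. For the constant polynomial $v$, the definition of $\Gamma_j$ gives $\|\Gamma_jv\|_1\le4|v|(1-x_j^2)^{1/2}\le8|\Gamma_jv(\zeta_0)|$. Further,
$$|\Gamma_jv(\zeta_0)|=|\Gamma_jf(\zeta_0)|\le\tfrac3{\sqrt5}\|\Gamma_jf\|_{3/4}\le\tfrac3{\sqrt5}\bigl(\sqrt{L_j}+\sqrt{E_j}\bigr).$$
Therefore $\|F-\Gamma_jg\|_1\le12(\sqrt{L_j}+\sqrt{E_j})$.

Let $H\ge4$ be the least power of two with $\sqrt H/8\ge12(\sqrt{L_j}+\sqrt{E_j})$. Then $H\le C(1+L_j+E_j)\le CR^2$, so $2H\le H_*$ when $\Lambda$ is large. Since $H>L_j$, neither $H$ nor $2H$ is bad for $j$. With $r=1-1/H$ and $r'=1-1/(2H)$, we obtain
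$$\|F\|_r\ge\sqrt H/8,\qquad\|F\|_{r'}\le3\sqrt H.$$

Divide $F$ by the Blaschke product of the disc $|\zeta|<r'$ formed from its $k_j$ zeros. Each factor has modulus $1$ on $|\zeta|=r'$. On $|\zeta|=r$, its modulus is at most
$$\frac{t+4/7}{1+4t/7}\le1-\frac1{8H},\qquad\text{where }t=r/r'.$$
Monotonicity of the circle means of the quotient gives $\|F\|_r\le e^{-k_j/(8H)}\|F\|_{r'}$. Thus $k_j\le8H\log24$, which proves (10).

The sets $\psi_j([-\frac12,\frac12])$ with $j\le j_*$ cover $[0,\tanh(j_*+\frac12)]$, and $1-\tanh(j_*+\frac12)\le6H_*/d$. By (8)–(10), the equation $f(x)=v$ has at most $CR^2$ solutions with $0\le x\le1-6H_*/d$.

*Step 4: solutions near $1$.* Let $\omega=e^{2\pi i/(d+1)}$. The functionals $f\mapsto\sqrt{2/(d+1)}\operatorname{Im}f(\omega^l)$, $1\le l\le H_*$, are orthonormal. For large $\Lambda$, the following holds with probability at least $0.8$: their values at $g$ form a vector of length at least $\sqrt{H_*}/2$, and $|g|^2\le10(d+1)$.

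Assume this event. Since $R\le\sqrt{H_*}/4$, the corresponding vector for $f$ has length at least $\sqrt{H_*}/4$. So some $l\le H_*$ satisfies
$$|f(\omega^l)-v|\ge|\operatorname{Im}f(\omega^l)|\ge1/4.$$
The remaining part of $[0,1]$ lies within distance $13H_*/d$ of $\omega^l$. If $f$ takes the value $v$ on $[0,1]$, the Cauchy–Schwarz inequality gives $|f(z)-v|\le Cde^{26H_*}$ whenever $|z-\omega^l|\le26H_*/d$. By Jensen's formula, there are at most $C(H_*+\log d)\le C\Lambda R^2$ further solutions.

The events used in Steps 3 and 4 depend only on $g$, and they hold together with probability at least $0.7$. ∎

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds in the random $n$-player polynomial game whenever $Cn^2\log d\le k\le d$. With probability at least $1-ne^{-ck}$,*
$$|\beta_i(\mathbf p_{-i})|\le k\qquad\text{for every player $i$ and every mixed profile }\mathbf p_{-i}.$$
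*In particular, for fixed $n$, with high probability every strategy in every equilibrium is supported on $O(n^2\log d)$ points.*

*Proof.* Let $Z$ be the set of polynomials that take some value at more than $k$ points of $[0,1]$. Put $R^2=k/C_0$. By Lemma 3, $\mathbb E\operatorname{dist}(g,Z)\ge R/2$.

Arrange the coefficients of $u_i$ into a Gaussian matrix $A_i$ such that
$$U_i(\cdot,\mathbf p_{-i})=A_i\bigotimes_{j\ne i}m(p_j).$$
This polynomial is a positive multiple of an element of $A_iS$, where $S$ is the set of tensor products of $n-1$ vectors from $S_0$. A best response set is a level set, so $|\beta_i(\mathbf p_{-i})|>k$ implies $A_iS\cap Z\ne\emptyset$.

By (1) and Lemma 1, $w(S)\le Cn\sqrt{\log d}$. This is at most $R/4$ if the constant in the statement is large enough. Proposition 1 gives $\mathbb P(A_iS\cap Z\ne\emptyset)\le e^{-R^2/32}$, and we sum over $i$. ∎

We turn to the random zero-sum game. The next lemma says, roughly, that the minimizer can win $e^a$ exactly when she can avoid losing with strategies from $[\tanh a,1]$ alone. For integers $0\le a\le\ell$, define
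$$W_a=\min_{y\in S_a}\max_{s\in[0,\infty]}\langle\varphi(s),Ay\rangle,\qquad M=\max_{y,y'\in S_0}|\langle y',Ay\rangle|.$$

**Lemma 4.**

1. *If $W_a<0$, then $v_d\le ce^aW_a$.*
2. *If $v_d\le-\lambda$ and $\lambda\ge2Me^a$, then $W_a\le2M^2e^a/\lambda$.*
3. *$\mathbb P(|W_a|\le\eta)\le C\eta\log d$ for every $\eta>0$.*

*Proof. Item 1.* Write a minimizer as $m(q)/|m(q)|$ with $\operatorname{spt}q\subseteq[\tanh a,1]$. Comparing coordinates and using (3), we get $|m(q)|\ge|m(\tanh a)|\ge ce^a$. Hence $U_1(x,q)\le W_a|m(x)|\,|m(q)|\le ce^aW_a$ for all $x$.

*Item 2.* Let $q$ be optimal for the minimizer, so that $U_1(x,q)\le-\lambda$ for all $x$. The choice $x=0$ gives $|m(q)|\ge\lambda/M$. Let $q'$ and $q''$ be the restrictions of $q$ to $[0,\tanh a)$ and $[\tanh a,1]$. Then $|m(q')|\le\cosh a\le e^a$, so $|m(q'')|\ge\lambda/(2M)$. For every $s$,
$$\langle\varphi(s),Am(q'')\rangle\le-\langle\varphi(s),Am(q')\rangle\le Me^a.$$
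Dividing by $|m(q'')|$ proves the claim.

*Item 3.* Put $b=\sum_{j=0}^\ell\varphi(j)$. By (3), $|b|^2\le C\log d$ and $\langle b,\varphi(s)\rangle\ge c$ for all $s$. A measure representing a unit vector has mass at least $1$, so $\langle b,y\rangle\ge c$ on $S_0$.

Write $A=A'+\gamma\,bb^\top/|b|^2$, where $\gamma$ is standard normal and independent of $A'$. For fixed $A'$, the quantity $W_a$ increases in $\gamma$ with slope at least $c/\log d$. The event $|W_a|\le\eta$ thus confines $\gamma$ to an interval of length at most $C\eta\log d$. ∎

**Theorem 2.** *Let $\kappa,\theta>0$ be the constants of Lemma 2. As $d\to\infty$, the value of the random zero-sum game satisfies*
$$\frac{\operatorname{sgn}(v_d)\,\log(1+|v_d|)}{\sqrt{\log d}}\ \longrightarrow\ \mathcal N(0,\theta/\kappa^2)\qquad\text{in distribution.}$$

*Proof.* Fix $t>0$ and put
$$\lambda=e^{t\sqrt{\log d}},\qquad\eta=(\log d)^{-2},\qquad a_\pm=\lfloor\log\lambda\pm5\log\log d\rfloor.$$
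For large $d$ we have $1\le a_\pm\le\ell$. By (1), Lemma 1 and concentration, $M\le\log d$ with high probability.

For large $d$, Item 1 of Lemma 4 shows that $W_{a_+}\le-\eta$ implies $v_d\le-\lambda$. Item 2 shows that $v_d\le-\lambda$ and $M\le\log d$ imply $W_{a_-}\le\eta$. Together with Item 3, this gives
$$\mathbb P(W_{a_+}\le0)-o(1)\le\mathbb P(v_d\le-\lambda)\le\mathbb P(W_{a_-}\le0)+o(1).\tag{11}$$

Let $a$ be either of $a_\pm$. The inequality $W_a\le0$ means that $Ay\in K_0^\circ$ for some nonzero $y\in K_a$. By Item 1 of Proposition 2, its probability lies between $\mathbb P(D>0)$ and $\mathbb P(D\ge0)$, where $D=V_{K_a}-V_{K_0}$ is a difference of independent variables. Since $a\to\infty$ and $a=o(T)$, Lemma 2 yields
$$\mathbb ED=-\delta(K_{0,a})+O(1)\sim-\kappa t\sqrt{\log d},\qquad\operatorname{Var}D\sim2\theta T=\theta\log d.$$
By Lemma 1 and Item 2 of Proposition 2, $D$ is asymptotically normal. Writing $\Phi$ for the standard normal distribution function, we conclude from (11) that
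$$\mathbb P\bigl(v_d\le-e^{t\sqrt{\log d}}\bigr)\to\Phi(-\kappa t/\sqrt\theta).$$
By symmetry, $\mathbb P(v_d\ge e^{t\sqrt{\log d}})$ has the same limit. These limits hold for every $t>0$, which proves the theorem. ∎

The value is therefore much smaller than the largest payoffs. This forces both players to mix.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, with high probability, every equilibrium $(p,q)$ of the random zero-sum game satisfies*
$$c\log d\le|\operatorname{spt}p|\le C\log d,\qquad c\log d\le|\operatorname{spt}q|\le C\log d.$$
*The lower bounds hold simultaneously for all $\epsilon$-equilibria with $\epsilon\le d^{1/4}$.*

*Proof.* The upper bounds come from Theorem 1. By Theorem 2, we may assume $|v_d|\le d^{1/4}$. An $\epsilon$-equilibrium then satisfies $U_1(x,q)\le v_d+2\epsilon\le3d^{1/4}$ for all $x$. Put $y=m(q)/|m(q)|$. Since $|m(q)|\ge1$, the polynomial $Ay$ is at most $3d^{1/4}$ on $[0,1]$.

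Let $a=\lfloor2T/3\rfloor$. The polynomial $\varphi(a)$ has nonnegative coefficients, so on $[\tanh a,1]$ it is at least $|m(\tanh a)|\ge cd^{1/3}$. For large $d$ it follows that $Ay-\varphi(a)\in K_a^\circ$. Hence $Ay$ belongs to $Z=\{f\mid\operatorname{dist}(f,K_a^\circ)\le1\}$.

By (2), concentration and Lemma 1,
$$\mathbb E\operatorname{dist}(g,Z)\ge\sqrt{\delta(K_a)-1}-1\ge c\sqrt{\log d}.$$
If $k=\lfloor c'\log d\rfloor$ with a small constant $c'>0$, Lemma 1 shows that $w(S^{(k)})$ is at most half of this bound. By Proposition 1, $AS^{(k)}\cap Z=\emptyset$ with high probability, and then $|\operatorname{spt}q|>k$. Exchanging the players gives the bound for $p$. ∎

## 5 Consequences for Numerical Experiments

The multiple oracle algorithm of [15] adds at most one strategy per player in each iteration, and it stops at an $\epsilon$-equilibrium. Theorem 3 therefore gives a lower bound that does not depend on the subgame solver or on the oracles.

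**Corollary 1.** *With high probability, every run of the multiple oracle algorithm on the random zero-sum game, started from singletons and with $\epsilon\le d^{1/4}$, takes at least $c\log d$ iterations.*

Theorem 1 shows a limitation of random coefficients as a benchmark: every equilibrium fits in a subgame of logarithmic size. Kroupa and Votroubek [15, Section 6] call for better ways of generating challenging polynomial games. A change of basis suffices to force large subgames.

**Example 1 (Chebyshev basis).** Consider the zero-sum game
$$u_1(x,y)=\sum_{j,k=0}^da_{jk}\,T_j(2x-1)\,T_k(2y-1),$$
where $(a_{jk})$ is Gaussian and $T_j$ are the Chebyshev polynomials. With high probability, in every equilibrium some player uses at least $cd$ pure strategies.

*Proof.* Substitute $2x-1=\cos t$ and redefine $m(t)=(1,\cos t,\dots,\cos dt)$. Divide $[0,\pi]$ into $d+1$ equal cells with midpoints $t_j$. Since $|m|\le\sqrt{d+1}$ and $|m'|\le d^{3/2}$, the supremum of $d^{-1/2}|\langle g,m(t)\rangle|$ over a cell has bounded fourth moment.

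The Fejér kernel $F(t)=\sum_{|j|\le d}(1-\frac{|j|}{d+1})\cos jt$ is nonnegative, and it is at least $cd$ for $|t|\le\pi/(d+1)$. For a mixed strategy $q$ with cell masses $q_j$, this gives
$$4|m(q)|^2\ge\iint\bigl(F(s-t)+F(s+t)\bigr)\,\mathrm dq(s)\,\mathrm dq(t)\ge cd\sum_jq_j^2.$$
The argument of Lemma 1 now yields $w(S^{(k)})\le C(kd)^{1/4}$.

Let $Z=\{f\mid\langle f,m(t)\rangle\le0\text{ for all }t\}$. By discrete orthogonality, $\sum_j\langle f,m(t_j)\rangle^2$ lies between $(d+1)|f|^2/2$ and $(d+1)|f|^2$. Therefore
$$\mathbb E\operatorname{dist}(g,Z)^2\ge\frac1{d+1}\sum_j\mathbb E\bigl(\langle g,m(t_j)\rangle^+\bigr)^2\ge\frac{d+1}4.$$
Apply concentration and Proposition 1 with $k=\lfloor cd\rfloor$ for a small $c$. With high probability, neither player can guarantee a nonnegative payoff using $k$ pure strategies. In an equilibrium, at least one of them does guarantee it. ∎

## 6 Conclusions and Future Research

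With Gaussian coefficients in the monomial basis, the equilibria of a polynomial game have supports of at most logarithmic size in the degree. In the zero-sum case this order is exact, and the signed logarithm of the value is asymptotically normal on the scale $\sqrt{\log d}$. The results are asymptotic and concern a bound on the degree in each variable. They agree with the observations of [15], but they do not predict runtimes for quartic games.

Several questions remain open. We have shown that $\theta/\kappa^2$ exists and is positive, but we have not evaluated it. We expect the zero-sum support size divided by $\log d$ to converge in probability, and we do not know the optimal dependence on $n$ in Theorem 1. Finally, small supports do not by themselves bound the number of strategies generated on the way to an equilibrium. It would be interesting to decide whether, for fixed $\epsilon$, the multiple oracle algorithm solves these games in a number of iterations polynomial in $\log d$.

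## References

1. Aguirre, A., Nguyen, H.H., Wang, J.: Concentration of the number of real roots of random polynomials. arXiv:2402.08773 (2024)
2. Amelunxen, D., Lotz, M.: Gordon's inequality and condition numbers in conic optimization. arXiv:1408.3016 (2014)
3. Amelunxen, D., Lotz, M., McCoy, M.B., Tropp, J.A.: Living on the edge: Phase transitions in convex programs with random data. Information and Inference **3**(3), 224–294 (2014)
4. Can, V.H., Nguyen, O.: Concentration inequalities for the number of real zeros of Kac polynomials. arXiv:2311.15446 (2023)
5. Cosson, R., Massoulié, L.: The value of random zero-sum games. arXiv:2601.07759 (2026)
6. Cover, T.M.: The probability that a random game is unfair. Annals of Mathematical Statistics **37**(6), 1796–1799 (1966)
7. Dembo, A., Poonen, B., Shao, Q.M., Zeitouni, O.: Random polynomials having few or no real zeros. Journal of the AMS **15**(4), 857–892 (2002)
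8. Duong, M.H., Han, T.A.: Random evolutionary games and random polynomials. arXiv:2304.13831 (2023)
9. Goldstein, L., Nourdin, I., Peccati, G.: Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. Annals of Applied Probability **27**(1), 1–47 (2017); arXiv:1411.6265
10. Gordon, Y.: Some inequalities for Gaussian processes and applications. Israel Journal of Mathematics **50**(4), 265–289 (1985)
11. Gordon, Y.: On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In: Geometric Aspects of Functional Analysis. LNM 1317, pp. 84–106. Springer (1988)
12. Götze, F., Kabluchko, Z., Zaporozhets, D.: Grassmann angles and absorption probabilities of Gaussian convex hulls. arXiv:1911.04184 (2019)
13. Jonasson, J.: On the optimal strategy in a random game. Electronic Communications in Probability **9**, 132–139 (2004)
14. Kac, M.: On the average number of real roots of a random algebraic equation. Bulletin of the AMS **49**, 314–320 (1943)
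15. Kroupa, T., Votroubek, T.: Multiple oracle algorithm to solve continuous games. arXiv:2109.04178 (2021)
16. Nazarov, F., Sodin, M.: On the number of nodal domains of random spherical harmonics. American Journal of Mathematics **131**(5), 1337–1357 (2009)
17. Polyanskiy, Y., Wu, Y.: Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244 (2020)
18. Stein, N.D., Ozdaglar, A., Parrilo, P.A.: Separable and low-rank continuous games. International Journal of Game Theory **37**(4), 475–504 (2008)
19. Zhou, H.: Equilibrium fluctuations and exact ties in random matrix games. arXiv:2611.38719 (2026)
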